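# THE SMALLEST ATTRACTION REGION IN HIGH DIMENSION: LEVENBERG–MARQUARDT RESTARTS FOR ANALYTIC AND GAUSSIAN NONLINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many random restarts of a local solver are needed to find every solution of $q$ nonlinear equations in $q$ real unknowns, when $q$ is large. The answer is governed by the least probability $\rho_*$ with which a solution is attained. We bound $\rho_*$ for a Levenberg–Marquardt iteration followed by a finishing step of subexponential cost. Our first result concerns analytic systems with suitably bounded derivatives, a large residual on the boundary, nondegenerate solutions, and Jacobians with few small singular values. Every solution of such a system attracts at least the probability of a ball whose radius does not depend on $q$. The last two conditions hold with high probability after a random affine perturbation. Our second result concerns a class of Gaussian systems, for which a specific damping rule gives $\rho_*\ge \exp(-O(q^{4/5}\log^2q))/\bar k$ with high probability, where $\bar k$ is the expected number of solutions. For separable analytic covariances on a torus and for Kostlan systems, no solver and no sampling measure can improve on this by more than the subexponential factor.

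## 1 INTRODUCTION

We study the problem of finding the set $\pi^*$ of all solutions of $g(x)=0$, where $g$ maps a $q$-dimensional domain $\mathcal D$ to $\mathbb R^q$. The function $g$ may be known only through a simulation estimator $G_m$, whose error at sample size $m$ is of order $1/\beta(m)$. The method of random restarts (MRR) runs a local solver on $G_m$ from $r$ independent initial points and collects the results.

Pasupathy (2019) showed that MRR keeps the accuracy $1/\beta(m)$, in expected Hausdorff distance, once $r$ exceeds roughly $\rho_*^{-1}\log\beta(m)$. Here $\rho_*$ is the smallest probability with which one restart attains a solution. That paper closes by observing that the role of the dimension is hidden in the unknown constant. It also recommends equalizing the attainment probabilities of the $k$ solutions, since $\rho_*\le 1/k$ always. It does not say how this might be done without knowing the solutions.

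The general tool for bounding $\rho_*$ is the Newton–Kantorovich theory (Ortega and Rheinboldt 1970). It places a ball inside each attraction region, with radius proportional to the smallest singular value of the Jacobian. For the Gaussian systems studied below, the resulting bound falls short of $1/k$ by a factor of about $q^q$, even at a typical solution.

More is known over the complex numbers. Hubbard et al. (2001) and Bollobás et al. (2013) construct small sets of starting points from which Newton's method finds all roots of a univariate polynomial. Beltrán and Pardo (2011) give a homotopy whose output is equidistributed among the complex roots of a polynomial system. Over the reals, Montanari and Subag (2023, 2024) find one exact or approximate solution of random polynomial systems. Chok (2026) constructs a density that gives all regular solutions equal limiting mass, and studies its sampling numerically. Stubenrauch et al. (2022) collect the fixed points of random networks by Levenberg–Marquardt restarts, and judge coverage empirically. These works on real systems do not bound the probability of reaching the least accessible solution.

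Two questions therefore remain.

- Under general conditions, does a local solver give every solution an attraction region comparable in volume to a ball of fixed radius, however large the dimension?
- Can the ideal value $\rho_*=1/k$ be approached without prior information on the solutions?

We answer both in the affirmative, under the assumptions summarized next. The initial points remain uniform, and the equalization comes from the damping parameter of the method of Levenberg (1944) and Marquardt (1963).

### 1.1 Contributions

Write $\eta=q^{4/5}\log^2q$. Our solver takes polynomially many Levenberg–Marquardt steps and then a finishing step of cost $e^{O(\eta)}$. All results are for large $q$ and for analytic systems of polynomially bounded size.

(i) Suppose the first two derivatives of the system are bounded by $L\sqrt q$, its Jacobians have few small singular values, its solutions are nondegenerate, and its residual is large on the boundary. Then $\rho_*$ is at least the probability of a ball of radius $1/(400L^2)$ (Theorem 1). Solutions may be exponentially ill conditioned. A smoothed version follows (Corollary 1).

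(ii) For Gaussian systems satisfying a condition on the Hessian, a different damping rule improves the radius to $1-o(1)$. This gives $\rho_*\ge e^{-O(\eta)}/\mathrm E[k]$ with high probability (Theorem 2). The condition holds for separable analytic covariances on a torus, the periodic form of the usual kriging model, and for Kostlan systems of degree at most $q^2$. In both cases $\rho_*=e^{-o(q)}/k$ with high probability (Proposition 5).

(iii) These bounds supply the constant in Pasupathy's logarithmic relationship, for estimators that converge in an analytic norm. In the two examples of (ii), the best coefficient of $\log\beta(m)$ lies between $k-1$ and $ke^{O(\eta)}$ with high probability (Theorem 3).

### 1.2 Organization

Section 2 describes the solver, fixes notation, and treats the finishing step. Section 3 proves the bounds on $\rho_*$ and derives the number of restarts. Section 4 discusses limitations.

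## 2 PRELIMINARIES

We write $f$ for the system being solved, which may be $g$ or $G_m$. Let $J$ be its Jacobian and $u=\|f\|^2/q$ its normalized squared residual. A damping rule $\mu(u)>0$ defines the Levenberg–Marquardt direction
$$X=J^T\big(JJ^T+\mu(u)I\big)^{-1}f .$$
With step size $h$, one iteration is $\Phi(x)=\iota_x(-hX(x))$, where $\iota_x(y)=x+y$ on a flat domain.

**One restart:**

1. Draw $x_0$ uniformly from $\mathcal D$ and $j$ uniformly from $\{0,\dots,T\}$.
2. Compute $x_j=\Phi^j(x_0)$. Give up if an iterate leaves $\mathcal D$.
3. Apply the finishing step of Proposition 1 at $x_j$ to obtain a list of solutions.
4. Return a uniformly chosen member of the list, or nothing if it is empty.

We let $\rho_*(f)$ be the least probability with which a solution of $f=0$ is returned. Lower bounds on $\rho_*$ are vacuous if there is no solution.

### 2.1 Notation and Terminology

The domain $\mathcal D$ is one of the following:

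- a compact convex subset of $\{x\in\mathbb R^q:\|x\|\le q\}$ containing a ball of radius $1/q$;
- a torus $(\mathbb R/\ell\mathbb Z)^q$ with $1/q\le\ell\le q$;
- a sphere in $\mathbb R^{q+1}$, centered at the origin, with radius $\ell\in[1,q]$.

On the sphere, derivatives are covariant and are written in orthonormal frames. For a tangent vector $y$ we then put
$$\iota_x(y)=\frac{(4\ell^2-y\cdot y)\,x+4\ell^2y}{4\ell^2+y\cdot y}.$$

Every system is assumed to extend holomorphically to the complex points within distance $1/q$ of $\mathcal D$. The supremum of $\|f\|$ over these points is denoted $\|f\|_+$. We write $H_i$ for the Hessian of $f_i$, $\omega_q$ for the volume of the unit ball in $\mathbb R^q$, and $\mathbb H$ for the Hausdorff distance, with $\mathbb H(\emptyset,\pi^*)=\operatorname{diam}\mathcal D$. For matrices, $\|\cdot\|$ is the operator norm, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ are the Frobenius product and norm.

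A constant $\gamma\ge1$ is fixed. The letters $c,C$ denote positive constants that depend only on $\gamma$ and may change from line to line. **Throughout, $q$ exceeds a threshold depending only on $\gamma$.** We set
$$\kappa=q^{-1/5}\log q,\qquad \eta=q\kappa\log q,\qquad \sigma=e^{-q^2}.$$

For a point $x$ and a number $\mu>0$, put
$$R=(JJ^T+\mu I)^{-1},\qquad P=J^TRJ,\qquad \lambda=Rf,\qquad S(x,\mu)=\mu\operatorname{tr}R=\operatorname{tr}(I-P).$$
Thus $S$ is a smoothed count of the singular values of $J$ below $\sqrt\mu$. The singular value decomposition gives
$$0\preceq P\preceq I,\qquad \|\lambda\|\le\frac{\|f\|}{\mu},\qquad \|X\|\le\frac{\|f\|}{2\sqrt\mu},\qquad \mu\|RJ\|_F^2\le S. \tag{1}$$

Cost means the number of real arithmetic operations, comparisons, and evaluations of $f$ and $J$. A random draw or a singular value decomposition of a $q\times q$ matrix is charged polynomial cost. As in Pasupathy (2019), we neglect the final numerical error. Specifically, a point from which Newton's method is certified to converge quadratically is identified with its limit.

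### 2.2 The Finishing Step

The iteration will be shown to come polynomially close to each solution. The next result turns such proximity into identification, even if the solution is very ill conditioned. It combines the classical Lyapunov–Schmidt reduction with the following consequence of Renegar (1992).

*Suppose a subset of the unit ball of $\mathbb R^s$ is described by $n\ge2$ polynomial inequalities of degree at most $D$, and let $0<\varepsilon<1$. A list containing a point within $\varepsilon$ of each connected component can be computed in $(nD)^{O(s)}\log(3/\varepsilon)$ operations.*

**Proposition 1** Consider the following conditions.

- $A_1$. $\|f\|_+<q^\gamma$, and $\sigma_{\min}(J)>\sigma$ at every solution in $\mathcal D$.
- $A_2$. $S(x,\mu)<2\sqrt{q\mu}$ whenever $u(x)\le1$ and $q\kappa^2\le\mu\le q$.

Under $A_1$ and $A_2$, there are a tolerance $\delta=q^{-C}$ and a procedure of cost at most $e^{C\eta}$ with the following property. Given $x\in\mathcal D$, it outputs a list of at most $e^{C\eta}$ solutions that includes every solution within distance $\delta$ of $x$.

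*Proof.* Let $p(y)=f(\iota_x(y))$. By Cauchy's estimates there is $M=q^c$, with $c\ge10\gamma$, that bounds the first three derivatives of $p$ on the complex ball $\|y\|\le1/M$. Set $\delta=M^{-6}$. A solution within $\delta$ of $x$ corresponds to a zero $y^*$ of $p$ with $\|y^*\|\le2\delta$ and $\sigma_{\min}(Dp(y^*))\ge\sigma/2$. We may therefore output the empty list unless $\|p(0)\|\le2M\delta$.

*Reduction.* Use the singular value decomposition of $Dp(0)$ to write $y=(w,z)$, $p=(p_1,p_2)$ and $Dp(0)=\operatorname{diag}(\Sigma_1,\Sigma_2)$. Here $\Sigma_1$ contains the $s$ singular values below 1. By $A_2$,
$$s\le 2S(x,q\kappa^2)\le4q\kappa .$$

On the complex set $\|w\|,\|z\|\le M^{-3}$, the map $(w,z)\mapsto z-\Sigma_2^{-1}p_2(w,z)$ has derivative of norm at most $1/4$. Its value at the origin has norm at most $M^{-3}/2$. Hence it has a unique fixed point $z(w)$, which is holomorphic, $1$-Lipschitz, real for real $w$, and computable by a geometrically convergent iteration. The reduced map $\tilde p(w)=p_1(w,z(w))$ is bounded by 1. Moreover $y^*=(w^*,z(w^*))$ with $\tilde p(w^*)=0$. If $s=0$, the fixed point is the only candidate, and we pass directly to the test below.

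*Interpolation.* Let $\Delta=q^3$, $\varepsilon=2^{1-\Delta}$ and $Q=[-M^{-5},M^{-5}]^s$. Interpolate $\tilde p$ on the equally spaced grid in $Q$ with $\Delta+1$ nodes per axis.

In the variable $t=M^5w$, the Taylor coefficient of $t^\nu$ in $\tilde p$ has norm at most $(8q)^{-|\nu|}$. One-dimensional interpolation reproduces degrees up to $\Delta$ and has operator norm at most $2^\Delta$. Thus the interpolant of $t^\nu$ is bounded by $2^{|\nu|}$ on the cube, and equals $t^\nu$ if $|\nu|\le\Delta$. The interpolation error is consequently at most
$$\sum_{n>\Delta}q^n(8q)^{-n}2^{n+1}\le2^{-\Delta}.$$
Computing the node values to accuracy $2^{-\Delta(s+1)}$ adds an error of at most $2^{-\Delta}$. We obtain a polynomial map $\mathcal P$, of degree at most $s\Delta$, with $\|\mathcal P-\tilde p\|\le\varepsilon$ on $Q$.

*Isolation.* The set $\mathcal Z=\{w\in Q:\|\mathcal P(w)\|^2\le\varepsilon^2\}$ contains $w^*$. If $\|w-w^*\|=\sqrt\varepsilon$, Taylor's formula at $y^*$ gives
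$$\|\tilde p(w)\|=\|p(w,z(w))\|\ge\sigma\sqrt\varepsilon/4>2\varepsilon .$$
So the component of $\mathcal Z$ containing $w^*$ lies within $\sqrt\varepsilon$ of $w^*$. Apply Renegar's algorithm to $\mathcal Z$. For each output $w$ with $\|w\|\le M^{-3}$, compute $z(w)$ to accuracy $\sqrt\varepsilon$. One of the resulting candidates $y$ lies within $5\sqrt\varepsilon$ of $y^*$.

*Test.* Keep the candidates satisfying $\|Dp(y)^{-1}\|\le4/\sigma$ and $\|p(y)\|\le5M\sqrt\varepsilon$. Since $80M^2\sqrt\varepsilon/\sigma^2<1/2$, the Kantorovich theorem applies to each of them. Newton's method converges quadratically to a zero, which is the only one within distance $\sigma/(4M)$. The candidate near $y^*$ passes the test, and its limit is $y^*$. Any zero outside $\mathcal D$ is discarded; the boundary condition imposed below rules such zeros out.

The cost and the length of the list are at most $q^{C(s+1)}\le e^{C\eta}$. □

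Condition $A_1$ allows condition numbers of order $e^{q^2}$. Condition $A_2$ says that the Jacobian has at most about twice as many small singular values as a standard Gaussian matrix. It permits singular Jacobians, even of corank $q^{4/5}$.

## 3 ATTAINMENT PROBABILITIES AND THE NUMBER OF RESTARTS

We run the iteration backward from a small neighborhood of a solution and show that volume grows in step with the residual. A differential inequality ensures this, including along orbits that linger near stationary points of $u$. The use of a weighted divergence for such a purpose is borrowed from the density functions of Rantzer (2001).

**Proposition 2** Let $A_1$ and $A_2$ hold. Let $q^{-\gamma}\le u_2\le u_1-q^{-\gamma}$ and $u_1\le1$, and suppose that $u>u_1$ on the boundary of $\mathcal D$, if there is one. Suppose further that:

- $\mu(\cdot)\ge q\kappa^2$ is smooth on $[0,u_1)$, and both $\mu(0)$ and the Lipschitz constant of $\mu$ are at most $q^\gamma$;
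- $\psi$ is nondecreasing on $(0,u_1)$, with $|u\psi'(u)|,|u^2\psi''(u)|\le q^\gamma$;
- $\chi$ is a function on $\{u<u_1\}$ that is bounded by $q^\gamma$, as are its first two derivatives;
- on $\{0<u<u_1\}$,
$$\operatorname{div}X\ge X\cdot\nabla(\psi\circ u+\chi)+1. \tag{2}$$

Put $u_0=\delta^2/q$. There are $h$ and $T$, depending only on $q,\gamma$ and with $1/h,T\le q^C$, such that each solution $x^*$ is returned with probability at least
$$\frac{\omega_q}{\operatorname{vol}\mathcal D}\cdot\frac{(qu_0)^{q/2}}{\det\big(J(x^*)J(x^*)^T+q\kappa^2I\big)^{1/2}}\cdot\exp\big\{\psi(u_2)-\psi(u_0)+\inf\chi-\chi(x^*)-C\eta\big\}. \tag{3}$$

*Proof.* The field $X$ and its Lipschitz constant are bounded by $q^C$. Choose $h$ as a sufficiently small power of $q$. Then $\Phi$ is injective, and one step changes $u$ by less than $(u_1-u_2)/2$.

Every point $z$ with $u(z)<u_2$ has a preimage in $\mathcal D$. On the torus and the sphere this follows from invariance of domain. On a convex domain, $z$ is at distance at least $q^{-C}$ from the boundary, so the contraction $x\mapsto z+hX(x)$ has a fixed point near $z$.

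Let $\Psi=\psi\circ u+\chi$, and consider $x$ with $0<u(x)\le(u_1+u_2)/2$. Because $\|X\|\le\|f\|$, the first two derivatives of $\log u$ along $t\mapsto\iota_x(-tX(x))$, $0\le t\le h$, are at most $q^C$. This holds however small $u(x)$ is. Therefore
$$\log\operatorname{Jac}\Phi(x)=-h\operatorname{div}X+O(h^2q^C),\qquad \Psi(\Phi(x))-\Psi(x)=-hX\cdot\nabla\Psi+O(h^2q^C).$$
After decreasing $h$ if necessary, (2) gives
$$-\log\operatorname{Jac}\Phi(x)\ge\Psi(x)-\Psi(\Phi(x))+h/2. \tag{4}$$
Since $X\cdot\nabla u=(2/q)f^TJJ^TRf\ge0$, inequality (2) also holds with $\psi$ omitted. Hence (4) holds with $\chi$ in place of $\Psi$.

Let $E$ be the image under $\iota_{x^*}$ of the ellipsoid
$$\big\{y:\ \|J(x^*)y\|^2+q\kappa^2\|y\|^2\le(1-1/q)^2\delta^2\big\},$$
with the finitely many solutions removed. Points of $E$ lie in $\mathcal D$ and within $\delta$ of $x^*$. They satisfy $0<u\le u_0$ and $\chi\le\chi(x^*)+1$. Also,
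$$\operatorname{vol}E\ge\tfrac18\,\omega_q\,\delta^q\det\big(J(x^*)J(x^*)^T+q\kappa^2I\big)^{-1/2}.$$

For $z\in E$, let $j(z)$ be the first $j$ with $u(\Phi^{-j}z)\ge u_2$, or $T$ if there is no such $j\le T$. The backward orbit contains no solution, because solutions are fixed points of $\Phi$. Put
$$\Theta=\psi(u_2)-\psi(u_0)+\inf\chi-\chi(x^*)-1\le q^C .$$
If the level $u_2$ is reached, summing (4) along the orbit gives $\log\operatorname{Jac}\Phi^{-j(z)}(z)\ge\Theta$. Otherwise, summing the version for $\chi$ gives the lower bound $Th/2-2q^\gamma$. This exceeds $\Theta$ when $T$ is a large enough power of $q$.

Some value $j$ is taken by $j(z)$ on a subset of $E$ of volume at least $\operatorname{vol}E/(T+1)$. For this $j$,
$$\operatorname{vol}\{x:\Phi^j(x)\in E\}\ge e^\Theta\operatorname{vol}E/(T+1).$$
The restart selects this $j$ with probability $1/(T+1)$. If $x_j\in E$, it returns $x^*$ with probability at least $e^{-C\eta}$, by Proposition 1. Since $\delta^q=(qu_0)^{q/2}$, (3) follows. □

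The proof shows that the iterates alone, at polynomial cost, come within $\delta$ of $x^*$ with probability at least (3). To verify (2) we need an exact formula for the divergence.

**Proposition 3** Let $N=\sum_{i,a,b}(RJ)_{ia}(H_i)_{ab}X_b$. Wherever $\mu$ is differentiable,
$$\operatorname{div}X=q-S+\sum_i\lambda_i\langle I-P,H_i\rangle-N-\frac{2\mu'}{q}\|X\|^2, \tag{5}$$
$$X\cdot\nabla\Big(\tfrac12\log\det(JJ^T+\mu(u)I)\Big)=N+\frac{S\mu'}{2\mu}\,X\cdot\nabla u. \tag{6}$$
If $f\ne0$, then $\alpha=\mu f^TRf/\|f\|^2$ lies in $(0,1]$, and
$$X\cdot\nabla\log u=2(1-\alpha). \tag{7}$$

*Proof.* Use a frame that is parallel at the point. Let $D_b=\nabla_bJ$, so that $(D_b)_{ia}=(H_i)_{ab}$. With $\mu$ held fixed, $\nabla_bR=-R(D_bJ^T+JD_b^T)R$, and hence
$$\nabla_bX=Pe_b+(I-P)D_b^T\lambda-J^TRD_bX .$$
Summing the $b$th components gives all of (5) except its last term. That term is the inner product of $\partial X/\partial\mu=-J^TR^2f$ with $\nabla\mu=(2\mu'/q)J^Tf$.

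Identity (6) is the formula for the derivative of a log-determinant. Identity (7) follows from $JX=f-\mu Rf$. □

### 3.1 General Systems

Our first damping rule is a smoothed form of the choice $\mu\propto\|f\|$ studied by Fan and Yuan (2005).

**Theorem 1** Let $f$ satisfy $A_1$, $A_2$ and the following condition, where $1\le L\le q^\gamma$.

- $A_3$. On $\mathcal D$, $\|J\|<L\sqrt q$ and $\|(e^TH_ie)_{i\le q}\|<L\sqrt q$ for all unit vectors $e$. On the boundary of $\mathcal D$, if any, $\|f\|>\sqrt q/(64L)$.

Then, with $\mu(u)=q(\kappa^4+L^2u)^{1/2}$ and suitable $1/h,T\le q^C$,
$$\rho_*(f)\ge\frac{\omega_q}{\operatorname{vol}\mathcal D}\Big(\frac1{400L^2}\Big)^q .$$

*Proof.* Take $u_1=(64L)^{-2}$, $u_2=u_1/2$, and
$$\chi=-\tfrac12\log\det(JJ^T+\mu(u)I),\qquad \psi(u)=\tfrac q2(1-5\kappa)\log u-8qL^{1/2}u^{1/4}.$$
For $u<u_1$ we have $q\kappa^2\le\mu\le q$ and
$$2u\psi'(u)=q\big(1-5\kappa-4L^{1/2}u^{1/4}\big)\ge0.$$
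The regularity conditions of Proposition 2 hold after $\gamma$ is enlarged.

The matrix $I-P$ is positive semidefinite with trace $S$. So $A_3$ and (1) give
$$\Big|\sum_i\lambda_i\langle I-P,H_i\rangle\Big|\le\frac{\|f\|}{\mu}L\sqrt q\,S\le S.$$
By (6), $-N\ge X\cdot\nabla\chi$. By (1), the last term of (5) has size at most $u\mu'/(2\mu)\le1$. Using $A_2$, we obtain
$$\operatorname{div}X-X\cdot\nabla\chi\ge q-4\sqrt{q\mu}-1\ge q\big(1-4\kappa-4L^{1/2}u^{1/4}\big)-1\ge2u\psi'(u)+1 .$$
By (7), $X\cdot\nabla(\psi\circ u)\le2u\psi'(u)$. Thus (2) holds.

In (3), the factor $e^{-\chi(x^*)}$ cancels the determinant exactly. Furthermore,
$$\inf\chi\ge-\tfrac q2\log(2L^2q),\qquad \psi(u_2)\ge\tfrac q2\log u_2-q,\qquad \psi(u_0)\le\tfrac q2\log u_0+C\eta .$$
Hence (3) is at least $(\omega_q/\operatorname{vol}\mathcal D)(128eL^2)^{-q}e^{-C\eta}$. Since $128e<400$ and $\eta=o(q)$, the assertion follows. □

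The radius in Theorem 1 involves neither the dimension nor the conditioning of the solution. The theorem compares volumes only, and the attraction region need not contain a ball of this radius.

We next show that Gaussian perturbation produces $A_1$ and $A_2$. Let $S_0(\mu)$ be the positive root of
$$S_0^2+\mu S_0=q\mu,$$
which is the equation of Marchenko and Pastur (1967). Note that $S_0\le\sqrt{q\mu}$, and that $S_0\ge q\kappa/2$ when $\mu\ge q\kappa^2$. As in Montanari and Subag (2024), pointwise estimates will be made uniform by a net.

**Proposition 4** Let $f=g_0+\xi$, where $g_0$ is deterministic with $\|g_0\|_+\le q^\gamma$, and assume the following.

- $A_4$. The components $\xi_i$ are iid centered Gaussian fields. They extend holomorphically to distance $2/q$ from $\mathcal D$, with $\mathrm E|\xi_i|^2\le q^\gamma$ there. At each $x\in\mathcal D$, $\nabla\xi_i(x)$ is standard Gaussian and $\operatorname{Var}(\xi_i(x)\mid\nabla\xi_i(x))\ge1$.

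With probability at least $1-e^{-2q}$, $f$ satisfies $A_1$ with $\gamma$ replaced by a constant $C$, and
$$S(x,\mu)<(1+\kappa/10)\,S_0(\mu)\qquad\text{for all }x\in\mathcal D,\ q\kappa^2\le\mu\le q^2. \tag{8}$$
In particular, $f$ satisfies $A_2$.

*Proof.* *Size.* By Cauchy's estimates, the canonical metric of $\xi_i$ on the $1/q$-neighborhood is at most $q^C$ times the Euclidean metric. Dudley's bound and the Borell–TIS inequality (Adler and Taylor 2007) then give $\|f\|_+<q^C$ outside an event of probability $e^{-3q}$.

*Nondegeneracy.* Suppose the size bound holds and some solution has $\sigma_{\min}(J)\le\sigma$. Then the set
$$B=\{x\in\mathcal D:\ \|f(x)\|\le q^C\sigma,\ \sigma_{\min}(J(x))\le q^C\sigma\}$$
contains all points of $\mathcal D$ within $\sigma$ of that solution. Its volume is therefore at least $q^{-Cq}\sigma^q$.

If $\sigma_{\min}(J)\le t$, some row of $J$ is within $t\sqrt q$ of the span of the others. At a fixed $x$ this has probability at most $q^{3/2}t$. The conditional density of $f(x)$ given $J(x)$ is at most 1. Hence $\mathrm E[\operatorname{vol}B]\le q^{Cq}\sigma^{q+1}$. By Markov's inequality, the event in question has probability at most $q^{Cq}\sigma\le e^{-3q}$.

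*The bound at one point.* Fix $x$ and $\mu$. The gradient of $S$ with respect to $J$ is $-2\mu R^2J$, whose squared Frobenius norm is at most $4S/\mu$. Thus $\sqrt S$ is $\mu^{-1/2}$-Lipschitz in $J$. By Gaussian concentration, each tail of $\sqrt S-\mathrm E\sqrt S$ beyond $t$ has probability at most $e^{-\mu t^2/2}$.

Let $J_i$ be the $i$th row, written as a column vector, and let $Q_i=(J^TJ-J_iJ_i^T+\mu I)^{-1}$. The Schur complement formula gives
$$S=\sum_i(1+J_i^TQ_iJ_i)^{-1}.$$
The matrix $Q_i$ is independent of $J_i$, has eigenvalues at most $1/\mu$, and satisfies $\mu\operatorname{tr}Q_i\ge S$. Whatever the mean of $J_i$,
$$\mathrm E\Big[\frac1{1+J_i^TQ_iJ_i}\,\Big|\,Q_i\Big]\le\int_0^\infty\frac{e^{-t}\,dt}{\det(I+2tQ_i)^{1/2}}\le\int_0^\infty\Big(1+\frac{2t}\mu\Big)^{-\mu(1+\operatorname{tr}Q_i)/2}dt=\frac{\mu}{\mu\operatorname{tr}Q_i+\mu-2}.$$
The second inequality uses the concavity of the logarithm. Consequently $\mathrm E[S]\le q\mu\,\mathrm E[(S+\mu-2)^{-1}]$.

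Suppose $\mathrm E\sqrt S\ge2$, and put $y=(\mathrm E\sqrt S-1)^2$. The lower tail bound with $t=1$ yields
$$y+3\le\mathrm E[S]\le\frac{q\mu}{y+\mu-2}+2qe^{-\mu/2}.$$
The last term is below 1, so $(y+2)(y+\mu-2)\le q\mu$. It follows that $y\le S_0$. In every case, then, $\mathrm E\sqrt S\le\sqrt{S_0}+2$.

The upper tail bound with $t=\kappa\sqrt{S_0}/100$ now gives $S\le(1+\kappa/20)S_0$, except with probability
$$e^{-cq^2\kappa^5}=e^{-cq\log^5q}.$$

*Uniformity.* When $\|f\|_+<q^C$, the functions $S$ and $S_0$ are $q^C$-Lipschitz in $(x,\mu)$. A net of mesh $q^{-C'}$, for a sufficiently large constant $C'$, has $e^{O(q\log q)}$ points. A union bound over the net proves (8). □

**Corollary 1** Let $\mathcal D$ be the unit ball and $q^{-\gamma}\le\tau\le1$. Let $g_0$ be any system with $\|g_0\|_+\le q^\gamma$, with first and second derivatives of norm at most 1 on $\mathcal D$, and with $\|g_0\|\ge10\tau$ on the boundary. Put
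$$g(x)=g_0(x)+\tau q^{-1/2}(Zx+z),$$
where the matrix $Z$ and the vector $z$ have iid standard Gaussian entries. With probability at least $1-e^{-q}$, the solver of Theorem 1, applied to $f=\sqrt q\,g/\tau$ with $L=6/\tau$, has $\rho_*\ge(\tau/120)^{2q}$.

*Proof.* The field $Zx+z$ satisfies $A_4$, so Proposition 4 gives $A_1$ and $A_2$ after $\gamma$ is enlarged. Outside an event of probability $2e^{-4q}$, we have $\|Z\|<5\sqrt q$ and $\|z\|<4\sqrt q$. Then $A_3$ holds, and Theorem 1 applies. □

### 3.2 Gaussian Systems and the Optimal Bound

Now let $g$ be Gaussian, with iid centered components of unit variance and standard gradients. By the Kac–Rice formula (Azaïs and Wschebor 2009, Chapter 6), the expected number of solutions is
$$\bar k=(2\pi)^{-q/2}\,\mathrm E|\det Z|\operatorname{vol}\mathcal D=\frac{2\operatorname{vol}\mathcal D}{(q+1)\,\omega_{q+1}}, \tag{9}$$
where $Z$ is a standard Gaussian matrix. This is $\operatorname{vol}\mathcal D/\omega_q$ up to a polynomial factor. Equalization therefore requires each solution to attract the volume of a ball of radius 1.

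This is achieved by a damping close to $qu^2/(1-u)$, which for small residuals is proportional to $\|g\|^4$. Precisely, set
$$u_1=1-2\sqrt\kappa,\qquad \bar u=\min(u,u_1),\qquad v=\bar u+\frac\kappa{1-\bar u},\qquad \mu(u)=\frac{qv^2}{1-v}. \tag{10}$$
The rule does not depend on the covariance, and it satisfies $S_0(\mu(u))=qv$.

**Theorem 2** Let $\mathcal D$ be a torus or a sphere. Let $g=\xi$ satisfy $A_4$ and the following condition.

- $A_5$. At every $x$, $g_i(x)$ has variance 1. The matrix $W_i=H_i+g_iI$ is independent of $\nabla g_i$, and $\operatorname{Var}\langle B,W_i\rangle\le\gamma\|B\|_F^2$ for every matrix $B$.

Use the damping rule (10), with suitable $1/h,T\le q^C$. With probability at least $1-e^{-q}$,
$$\rho_*(g)\ \ge\ \frac{\exp(-Cq^{4/5}\log^2q)}{\bar k}.$$
On the same event, this bound holds for every system in some $\|\cdot\|_+$-neighborhood of $g$.

*Proof.* *Uniform estimates.* Define vectors $U$ and $V$, depending on $(x,\mu)$, by
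$$U_i=\langle I-P,W_i\rangle,\qquad V_b=\sum_{i,a}(RJ)_{ia}(W_i)_{ab}.$$
We claim that with probability at least $1-e^{-q}$, the conclusions of Proposition 4 hold together with
$$\|U\|,\ \sqrt\mu\,\|V\|<\sqrt{qS_0(\mu)}\,\log q,\qquad \log\det(JJ^T+q\kappa^2I)<\log q!+3q\kappa, \tag{11}$$
for all $x$ and all $\mu\in[q\kappa^2,q^2]$.

Fix $(x,\mu)$ and condition on $J$. By $A_5$ and (1), $U$ and $\sqrt\mu V$ are centered Gaussian vectors with covariance at most $\gamma SI$. The proof of Proposition 4 gives $S\le2S_0$ except with probability $e^{-cq\log^5q}$. The chi-square tail bound then shows that both norms are at most half the bound in (11), except with probability $e^{-cq\log^2q}$.

For the determinant, the Cauchy–Binet formula gives
$$\mathrm E\det(JJ^T+\mu I)=q!\sum_j\binom qj\frac{\mu^j}{j!}\le q!\,e^{2\sqrt{q\mu}} .$$
At $\mu=q\kappa^2$, the log-determinant therefore has mean at most $\log q!+2q\kappa$. Its gradient $2RJ$ has Frobenius norm at most $1/\kappa$. So it exceeds its mean by $q\kappa/2$ with probability at most $e^{-q^2\kappa^4/8}$.

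All these quantities are $q^C$-Lipschitz in $(x,\mu)$ when $\|g\|_+<q^C$. The net argument of Proposition 4 proves the claim.

The rest of the proof is deterministic and uses only $A_1$, (8) and (11). By compactness, these strict inequalities persist in a neighborhood of $g$.

*The divergence.* Let $0<u<u_1$. Then $v\ge\kappa$ and $1-v\ge\frac34(1-u)$, and $\mu(u)$ lies in $[q\kappa^2,q^2]$. Substituting $H_i=W_i-g_iI$ in (5) gives
$$\operatorname{div}X=q-S\,(1+g^TRg)+\|X\|^2+\lambda\cdot U-X\cdot V-\frac{2\mu'}q\|X\|^2 .$$
By (1) and (11),
$$|\lambda\cdot U|+|X\cdot V|\le\frac{2\sqrt{qu}\,\sqrt{q^2v}\,\log q}{qv^2}\le\frac{2\sqrt q\log q}{\kappa}=o(q\kappa).$$
The last term has size at most $u\mu'/(2\mu)=O(1/\kappa)=o(q\kappa)$.

Next, $g^TRg=\alpha u(1-v)/v^2$. Hence (8) gives
$$S\,(1+g^TRg)\le(1+\kappa/10)\,q\,\big[v+(1-v)\alpha u/v\big],$$
and the bracket is at most 1. It follows that
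$$\operatorname{div}X\ge q(1-v)\Big(1-\frac{\alpha u}v\Big)-\frac{q\kappa}4=q(1-v)(1-\alpha)+q\alpha\,\frac{(1-v)(v-u)}v-\frac{q\kappa}4 .$$
Since $(1-v)(v-u)/v\ge3\kappa/4$, we conclude that
$$\operatorname{div}X\ge q(1-v-\kappa)(1-\alpha)+q\kappa/2. \tag{12}$$

We have no control over $\alpha$, which measures the alignment of the residual with the small singular directions. None is needed, because the same factor $1-\alpha$ appears in (7). Take $\chi=0$ and
$$\psi(u)=\tfrac q2\big[(1-2\kappa)\log u-u+\kappa\log(1-u)\big].$$
Then $2u\psi'(u)=q(1-v-\kappa)\ge0$, and (7) and (12) give (2).

*The volume.* Apply Proposition 2, with $\gamma$ enlarged and $u_2=1-3\sqrt\kappa$. Since $\log u_2-u_2=-1-O(\kappa)$,
$$\psi(u_2)\ge-\tfrac q2-C\eta,\qquad\psi(u_0)\le\tfrac q2\log u_0+C\eta .$$
With (11) and Stirling's formula, the bound (3) is at least
$$\frac{\omega_q}{\operatorname{vol}\mathcal D}\Big(\frac{q^qe^{-q}}{q!}\Big)^{1/2}e^{-C\eta}\ge\frac{\omega_q}{\operatorname{vol}\mathcal D}\,e^{-2C\eta}.$$
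Equation (9) completes the proof. □

Condition $A_5$ says that the part of the Hessian proportional to the identity is essentially determined by the function value. We now verify it for two standard models, and show that Theorem 2 is sharp for them.

**Proposition 5** Let the components of $g$ be iid centered Gaussian fields of either of the following kinds.

(a) On the torus of fixed side $\ell$, the covariance is $K(x-y)=\prod_a\varphi(x_a-y_a)$. Here $\varphi$ is a fixed analytic $\ell$-periodic covariance function with $\varphi(0)=1$, $\varphi''(0)=-1$, and $|\varphi(t)|<1$ for $t\notin\ell\mathbb Z$.

(b) On the sphere of radius $\sqrt d$, the covariance is $(x\cdot y/d)^d$, with $2\le d\le q^2$ (Kostlan systems).

Then $A_4$ and $A_5$ hold with a fixed $\gamma$, and $k/\bar k\to1$ in probability as $q\to\infty$. Hence, with probability tending to 1, the solver of Theorem 2 satisfies
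$$e^{-C\eta}/k\le\rho_*(g)\le1/k .$$
In case (a), constants may depend on $\varphi$.

*Proof.* Consider (b) first. In the coordinates $y\mapsto(\sqrt{d-\|y\|^2},y)$, a component has the expansion
$$\zeta_0\,(1-\|y\|^2/2)+\zeta\cdot y+\tfrac12\sqrt{1-1/d}\;y^TWy+O(\|y\|^3).$$
Here $\zeta_0,\zeta,W$ are independent, the first two are standard Gaussian, and $W$ is a GOE matrix with off-diagonal variance 1. Also $\mathrm E|g_i(z)|^2=(\|z\|^2/d)^d\le e^4$ within distance $2/q$ of the sphere. This gives $A_4$ and $A_5$. Subag (2023, Theorem 2) proves that $\operatorname{Var}(k/\bar k)\to0$ uniformly in $d\ge2$.

In case (a), $\mathrm E|g_i(x+\mathrm iy)|^2=\prod_a\varphi(2\mathrm iy_a)$ is bounded for $\|y\|\le2/q$. Differentiating $K$ at 0 shows that the gradient is standard and independent of $(g_i,W_i)$. It also shows that the entries of $W_i$ on and above the diagonal are uncorrelated. Their variances are $\varphi^{(4)}(0)-1$ on the diagonal and 1 above it. This gives $A_4$ and $A_5$.

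It remains to prove concentration in (a). By the Kac–Rice formula, $\mathrm E[k(k-1)]/\bar k^2$ is the average over $z\in[-\ell/2,\ell/2]^q$ of
$$F(z)=(1-K(z)^2)^{-q/2}\;\frac{\mathrm E\big[\,|\det J(0)\det J(z)|\ \big|\ g(0)=g(z)=0\big]}{(\mathrm E|\det Z|)^2}.$$
On this cube, $K$ and its partial derivatives of order at most two are bounded by $Ce^{-c\|z\|^2}$.

If $\|z\|\ge\log q$, the conditional covariance of $(J(0),J(z))$ is within $q^{-5}$ of the identity. Their conditional density is then at most $1+o(1)$ times the density of $N(0,(1+q^{-5})I)$. So $F(z)\le1+o(1)$, uniformly in this region.

If $\|z\|<\log q$, the Cauchy–Schwarz inequality bounds the conditional expectation by
$$q!\Big(1-\frac{\|\nabla K\|^2}{1-K^2}\Big)\le q!\min(1,q^C\|z\|^2).$$
Here we used $1-K^2\ge c\min(1,\|z\|^2)$ and $1-K^2-\|\nabla K\|^2=O(q^C\|z\|^4)$. Since $|\det Z|$ is a product of independent chi variables, $(\mathrm E|\det Z|)^2\ge(2/\pi)^qq!$. Thus $F(z)\le C^q\max(1,\|z\|^{2-q})$. This region contributes at most $C^q\omega_q(\log q)^q=o(1)$ to the average.

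Finally, $\bar k\to\infty$ by (9). Hence $\operatorname{Var}(k/\bar k)\to0$. The last assertion follows from Theorem 2 and the fact that attainment probabilities sum to at most 1. □

### 3.3 Restarts and Sample Size

We return to MRR. In the next result, $q$ and $g$ are fixed, and the constants in $O(\cdot)$ may depend on them. We write $\Pi_m^*(r)$ for the set returned by $r$ iid restarts on $G_m$.

**Theorem 3** Let $g$ have $k\ge1$ solutions. Suppose it satisfies the hypotheses of Theorem 1 or lies in the event of Theorem 2, and let $\rho$ be the corresponding lower bound on $\rho_*$. Suppose that $\mathrm E\|G_m-g\|_+=O(1/\beta(m))$, with $\beta(m)\to\infty$.

(i) Applied to $g$, any $r\ge\rho^{-1}(q+\log\rho^{-1})$ restarts return all solutions with probability at least $1-e^{-q}$.

(ii) If $r=\lceil\rho^{-1}\log\beta(m)\rceil$, then $\mathrm E[\mathbb H(\Pi_m^*(r),\pi^*)]=O(1/\beta(m))$.

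(iii) Take any sampling measure and any solver that returns at most one zero of $G_m$ per restart. The rate in (ii) requires $r\ge(k-1)\log\beta(m)-O(1)$.

*Proof.* The probability of missing a solution is at most $ke^{-r\rho}$, and $k\le1/\rho$. This proves (i).

The hypotheses on $g$ are open in the norm $\|\cdot\|_+$, and its solutions are interior and nondegenerate. So there is a neighborhood of $g$ in which every system $f$ has $\rho_*(f)\ge\rho$ and exactly $k$ solutions. These lie at Hausdorff distance $O(\|f-g\|_+)$ from $\pi^*$. By Markov's inequality, $G_m$ lies outside this neighborhood with probability $O(1/\beta(m))$. Inside it, a solution is missed with probability at most $k/\beta(m)$. This proves (ii).

For (iii), assume $k\ge2$. Shrink the neighborhood so that missing any solution causes a Hausdorff error bounded away from zero. Given $G_m$ in this neighborhood, some solution has attainment probability at most $1/k$. It is missed with probability at least $(1-1/k)^r\ge e^{-r/(k-1)}$. This must be $O(1/\beta(m))$, which proves (iii). □

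## 4 SUMMARY AND CONCLUDING REMARKS

The number of restarts needed to identify all solutions is set by the smallest attraction region. For analytic systems satisfying $A_1$–$A_3$, a Levenberg–Marquardt solver with a finishing step gives every solution the probability of a ball whose radius is independent of the dimension. For the Gaussian models of Proposition 5, the damping rule (10) gives every solution its equal share $1/k$, up to a factor subexponential in $q$. In these models, $k$ grows at least exponentially, and $k^{1+o(1)}$ uniform restarts are necessary and sufficient with high probability.

We close with three limitations.

(i) The results are asymptotic in $q$. We have not optimized the step size, the number of iterations, or the threshold on $q$, and the values in the proofs are not recommendations for implementation. We make no claim that the exponent $4/5$ is best possible.

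(ii) The iterates alone reach a polynomially small neighborhood of every solution. Exact identification of the worst conditioned solutions relies on the finishing step, whose cost bound is subexponential rather than polynomial. Estimators with nonsmooth sample paths are not covered.

(iii) Without $A_5$ we have only Theorem 1, whose bound may be exponentially smaller than $1/k$. Montanari and Subag (2026) exhibit random polynomial systems that have solutions but on which Lipschitz algorithms fail to find even approximate ones. This suggests that near-perfect equalization requires some structural condition of this kind.
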